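# Optimism Makes Two-Player Equilibrium Tractable under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite games in which a player knows the distribution of the payoff from each of her actions, but not the dependence among these payoffs. In the Statistical Equilibrium of Optimistic Beliefs (SE-OB) of Gui and Taşkesen, she adopts the dependence that maximizes the expected best payoff. We require in addition that her marginals be the ones that equilibrium play generates, including the randomness of her opponents' actions.

This *consistent* SE-OB is tractable in general-sum two-player games at every noise level. For finitely supported rational payoff laws, the entire equilibrium set can be computed exactly in polynomial time. For arbitrary integrable payoff laws, we give a learning rule that uses only a player's own realized payoffs. If both players follow it, then with high probability they reach an $\varepsilon$-equilibrium in polynomially many rounds and remain at one forever.

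Among mixtures of the optimistic, independent and pessimistic dependence structures, every other case is hard. Approximating an equilibrium to inverse-polynomial accuracy is PPAD-complete if there are at least three players, or if one of two players is less than fully optimistic. The same holds for the payoff-sampling equilibrium of Osborne and Rubinstein in ordinary bimatrix games.

## 1. Introduction

We ask whether players who observe only their own realized payoffs can reach equilibrium efficiently in a general-sum game. Nash equilibrium is an unlikely candidate, since it is PPAD-complete even for two players who know the game (Chen et al., 2009).

Gui and Taşkesen (2025) observe that realized payoffs reveal the marginal law of each action's payoff and nothing about the copula. In their SE-OB, a player selects the coupling of these marginals that maximizes the expected best payoff. She then plays each action with the probability that it is best. They seek a concept that is tractable and grounded in bandit feedback. However, their convergence theorem needs exact expected payoffs and a stability condition under which noise dominates strategic interaction. They leave partial feedback and intermediate attitudes toward ambiguity open.

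Some such condition is unavoidable when marginals are exogenous. With $N$ actions and shocks uniform on a common interval of length $1/N$, every SE-OB is a $1/N$-approximate Nash equilibrium, and so is PPAD-hard to find.

Bandit feedback, however, does not produce exogenous marginals. Take their example of competing retailers. The profit at a given price varies because demand is random and also because the rival's price is random. A retailer who records only her own prices and profits sees the combined variation. Her marginals therefore depend on the rival's strategy. We call an SE-OB *consistent* if every player uses the marginals that she actually observes in equilibrium.

Consistency changes the computational picture. The observed marginals are linear in the opponent's strategy, and an optimist's response depends on them linearly apart from a single scalar threshold. A two-player equilibrium problem thus has only two nonlinear variables, however many actions there are.

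We prove the following results.

1. **Computation.** With two players and finitely supported rational payoff laws, the consistent SE-OB form a union of polynomially many explicit polytopes (Theorem 4.3). For general laws with computable tail probabilities, an $\varepsilon$-equilibrium can be found in time polynomial in $N$ and $\log(1/\varepsilon)$ (Theorem 4.4).
2. **Learning.** A single payoff-based rule, used by both players, reaches and maintains an $\varepsilon$-equilibrium with high probability in every two-player game. It takes polynomially many rounds, and the bound does not depend on the payoff laws (Theorem 5.1).
3. **A dichotomy.** Let each player mix the optimistic, independent and pessimistic couplings with fixed rational weights. Every case other than two full optimists is PPAD-complete at inverse-polynomial accuracy (Theorem 6.1). This covers every other rational Hurwicz attitude. The construction also applies to Osborne and Rubinstein's equilibrium (Theorem 6.2).
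4. **Predictions.** Under atomless noise with full support, a symmetric two-player game has exactly one symmetric consistent SE-OB (Proposition 7.1).

**Paper organization.** Section 2 reviews related work, and Section 3 sets up the model. Sections 4–7 present the four contributions in order. Section 8 discusses limitations. All proofs are in the appendix.

## 2. Literature Review

The coupling that maximizes an expected maximum goes back to Lai and Robbins (1976). Natarajan et al. (2009) developed it into a choice model, and Gui and Taşkesen (2025) brought it to games. Lemma 4.2 is this known characterization, stated so as to allow atoms. Requiring beliefs to match equilibrium feedback follows the idea of self-confirming equilibrium (Fudenberg and Levine, 1993).

In the $S(1)$ equilibrium of Osborne and Rubinstein (1998), a player tries each action once against independent draws of her opponents' actions and adopts the best. This uses the same marginals as our model, with the independent coupling. Sethi (2000) and Sandholm et al. (2019) study the associated dynamics. We know of no earlier classification of its complexity.

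Several other concepts combine independent play with some form of tractability. Smooth Nash equilibria can be approximated in polynomial time when smoothness and accuracy are constant, but are PPAD-hard at inverse-polynomial accuracy (Daskalakis et al., 2023). Risk-averse quantal response equilibria are tractable when risk aversion and bounded rationality are jointly strong enough (Mazumdar et al., 2024; see also Zhang and Mazumdar, 2026). Those results allow more players. Our two-player results need no restriction on a behavioral parameter.

The closest structural precedent is the personalized equilibrium of Kintali et al. (2009). There, each player favorably matches her own actions with her opponents' actions. It is computable in polynomial time for two players and PPAD-hard for four. That matching requires the payoff at each action profile, which a player's own payoff record does not reveal.

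Our learning rule borrows random revision after a failed test from Foster and Young (2006), and two-period memory from Hart and Mas-Colell (2006). Adaptive aspirations appear in Karandikar et al. (1998). Regret testing searches a whole simplex. Here each player searches one scalar, which is why the time is polynomial.

**Notation.** We write $[N]=\{1,\dots,N\}$, $\Delta_N$ for the probability simplex, $J$ for an all-ones matrix, and $x_+=\max\{x,0\}$.

## 3. Problem Setup

There are $M\ge2$ players, each with $N\ge2$ actions. At the action profile $a\in[N]^M$, player $j$ receives a random payoff with law $\nu_{j,a}$ and finite mean. Deterministic payoffs and additive shocks are special cases. A game is *finitely supported* if each law is given as a finite list of rational values and rational probabilities.

Let $P=(p_1,\dots,p_M)$ be a profile of independent mixed strategies. When player $j$ uses action $i$, she observes a payoff $Y_i$ with law

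$$\sum_{a_{-j}}P_{-j}(a_{-j})\,\nu_{j,(i,a_{-j})}. \tag{1}$$

Her belief set $\mathcal B_j(P_{-j})$ consists of all joint laws of $(Y_1,\dots,Y_N)$ with these marginals.

For a joint law $\mu$, let $T(\mu)\subseteq\Delta_N$ be the set of distributions of a random index $I$ satisfying $Y_I=\max_iY_i$ almost surely. Ties may be broken in any way.

With two players we write $(p,q)$ for the strategy profile.

## 4. Consistent Optimistic Beliefs

Let $\mathcal R_j^{\rm opt}(P_{-j})$ be the union of the sets $T(\mu)$ over all maximizers $\mu$ of $\mathbb E_\mu[\max_iY_i]$ on $\mathcal B_j(P_{-j})$.

**Definition 4.1.** A profile $P$ is a *consistent SE-OB* if $p_j\in\mathcal R_j^{\rm opt}(P_{-j})$ for every $j$. It is an *$\varepsilon$-equilibrium* if each $p_j$ is within $\ell_1$-distance $\varepsilon$ of this set.

Put $\xi_i=Y_i-\mathbb EY_i$. A consistent SE-OB is then exactly an SE-OB in the sense of Gui and Taşkesen whose marginal belief sets are generated by its own forecast errors $\xi_i$.

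### 4.1 Threshold form of the response

Call $y\in\mathbb R$ a *threshold* if $\sum_i\mathbb P(Y_i>y)\le1\le\sum_i\mathbb P(Y_i\ge y)$.

**Lemma 4.2.** Some point in the union of the supports of the $Y_i$ is a threshold. For any threshold $y$, the optimistic responses are exactly the $p\in\Delta_N$ such that

$$\mathbb P(Y_i>y)\le p_i\le\mathbb P(Y_i\ge y)\qquad\text{for all } i\in[N].\tag{2}$$

An optimist thus plays each action with the probability that it beats an aspiration level. By (1), once both players' aspirations are fixed, the equilibrium conditions are linear in $(p,q)$.

### 4.2 Computation in two-player games

**Theorem 4.3 (All equilibria).** Consider a finitely supported two-player game in which player $j$ has $K_j$ possible payoff values. Its set of consistent SE-OB is nonempty and is a union of at most $K_1K_2$ polytopes, each described by $O(N)$ explicit linear constraints. Hence one can, in polynomial time:

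- find an exact equilibrium;
- maximize a rational linear function over all equilibria;
- decide whether the equilibrium is unique;
- decide whether some equilibrium uses, or avoids, all actions in a given set.

For Nash equilibrium, such uniqueness and support questions are NP-hard (Gilboa and Zemel, 1989).

For general laws we measure payoffs by rank. Let $\bar F$ be the distribution function of the average of player 1's $N^2$ payoff laws. Give a payoff $Y$ an independent label $V$, uniform on $[0,1]$, and define its rank as

$$Z=\bar F(Y-)+V\big(\bar F(Y)-\bar F(Y-)\big).$$

Let $A(s)_{ik}$ be the probability that $Z>s$ when she plays $i$ against $k$. For atomless laws, this is the probability of exceeding the $s$-quantile of $\bar F$. Define $B(t)$ likewise for player 2, with rows indexed by his own actions.

**Theorem 4.4 (General laws).** Consider a two-player game for which an oracle evaluates the entries of $A(s)$ and $B(t)$ to any requested precision in polynomial time. Then an $\varepsilon$-equilibrium can be computed in time polynomial in $N$ and $\log(1/\varepsilon)$.

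**Example 4.5 (Exponential shocks).** Let player $j$'s payoff from $i$ against $k$ be $u_j(i,k)\in[0,1]$ plus an exponential shock with mean $\gamma\ge1/\log N$. Then $\sum_i\mathbb P(Y_i>1)\ge1$, so the threshold is at least $1$. Writing $E_j=(e^{u_j(i,k)/\gamma})_{i,k}$, condition (2) becomes $p\propto E_1q$ and $q\propto E_2p$. The equilibrium is unique, and $p$ is the Perron vector of $E_1E_2$.

Exogenous exponential marginals give logit responses. Consistency moves the expectation over the opponent's action outside the exponential.

## 5. Learning with Bandit Feedback

The game is now repeated, with fresh payoff draws in each round. Each player sees only her own actions and payoffs. The two players share a clock and the parameters $N$ and $\varepsilon,\eta\in(0,1)$.

Put $\theta=\varepsilon/8$ and $\delta=\theta/N$. The integers $H_m$ and $n_m$ below are specified in Appendix B. Each payoff receives an independent uniform label, and labelled payoffs are compared lexicographically.

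**Algorithm 1 (one player's rule).** Start with the uniform strategy $p$ and an arbitrary labelled aspiration. In epoch $m=1,2,\dots$, do the following.

1. *Reinforce.* Repeat $H_m$ times. Play $p$ for a block of $n_m$ rounds, and let $c_i$ count the rounds in which action $i$ was played and beat the aspiration. Set
$$\hat x_i=\min\Big\{1,\frac{c_i}{n_mp_i}\Big\},\qquad \sigma=\sum_i(\hat x_i+\delta),\qquad p_i\leftarrow\frac{\hat x_i+\delta}{\sigma}.$$
2. *Test.* The epoch is passed if the last value of $\sigma$ satisfies $|\sigma-1|\le\theta(2-1/m)$.
3. *Revise.* Play $p$ for two more rounds. If this epoch or the preceding one was failed, choose the next aspiration uniformly among the current aspiration and these two labelled payoffs. Otherwise keep the aspiration.

**Theorem 5.1 (Polynomial-time learning).** There is $T_0=\operatorname{poly}(N,1/\varepsilon,\log(2/\eta))$ with the following property. In any two-player game, if both players follow Algorithm 1, then with probability at least $1-\eta$ their mixed strategies form an $\varepsilon$-equilibrium in every round after $T_0$.

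The guarantee concerns current play rather than a time average. It needs no assumption on stability, genericity, payoff range or noise level.

The proof has two parts. For fixed aspirations, Step 1 is a noisy power iteration, and it contracts in every game. Step 3 then only has to search a square.

## 6. The Role of Optimism

Two other couplings are natural. The independent coupling $\mu^{\rm ind}$ underlies payoff sampling. The comonotone coupling $\mu^{\rm co}$ applies all the quantile functions to one uniform variable. It is the pessimistic choice, since it minimizes $\mathbb E[\max_iY_i]$ (Gui and Taşkesen, 2025, Section 5.2).

An *attitude* is a rational vector $w=(w^{\rm o},w^{\rm i},w^{\rm c})\in\Delta_3$. Its response set is

$$w^{\rm o}\,\mathcal R^{\rm opt}+w^{\rm i}\,T(\mu^{\rm ind})+w^{\rm c}\,T(\mu^{\rm co}).$$

The case $w^{\rm i}=0$ is the Hurwicz criterion. Equilibria and $\varepsilon$-equilibria are defined as before, using these response sets.

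**Theorem 6.1 (Dichotomy).** Fix $M\ge2$ and an attitude for each player. Consider the problem of finding an $\varepsilon$-equilibrium, given a finitely supported game and a rational $\varepsilon>0$.

1. If $M=2$ and both players have $w^{\rm o}=1$, the problem is solvable in polynomial time, even for $\varepsilon=0$.
2. In every other case it is PPAD-complete, already for inverse-polynomial $\varepsilon$.

The next result concerns the $S(1)$ equilibrium as originally defined, with deterministic payoffs, independent coupling and uniform tie-breaking.

**Theorem 6.2 (Payoff sampling).** In bimatrix games with deterministic integer payoffs, it is PPAD-complete to find a profile in which each strategy is within $\ell_1$-distance $\varepsilon$ of its $S(1)$ response. This holds for inverse-polynomial $\varepsilon$.

The three reductions encode one complementarity problem through different nonlinearities. Pessimism supplies positive parts, independence supplies exponentials, and a third player supplies products.

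## 7. Empirical Content

Thresholds can be read off the payoff distributions observed in equilibrium. The next result therefore restricts observable behavior without a parametric model of the noise.

**Proposition 7.1.** In a two-player game, suppose every payoff law has a continuous, strictly increasing distribution function on $\mathbb R$.

1. If two distinct consistent SE-OB have threshold pairs $(y_1,y_2)$ and $(y_1',y_2')$, then $(y_1-y_1')(y_2-y_2')<0$.
2. If the game is symmetric, meaning $\nu_{2,(i,k)}=\nu_{1,(k,i)}$, it has exactly one symmetric consistent SE-OB.

This applies, for instance, to coordination games with arbitrarily small Gaussian noise.

## 8. Concluding Remarks and Limitations

When the marginals of an SE-OB are those that bandit feedback generates, two-player equilibrium can be computed and learned in polynomial time. Within the family of Section 6, both optimism and the restriction to two players are necessary for efficient computation, unless PPAD is solvable in polynomial time.

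**Limitations and directions.** The positive results do not apply to arbitrary exogenous marginals. A consistent SE-OB also need not be close to a Nash equilibrium, even without noise. Like $S(1)$ equilibrium, it can use dominated actions: in a deterministic prisoner's dilemma, (2) admits every common cooperation rate up to $1/2$.

Our accuracy measures distance to a response, rather than distance to an exact equilibrium. The polynomial in Theorem 5.1 has high degree. The hard instances of Theorem 6.1 use random payoffs. We leave open whether every payoff-independent family of copulas leads to hardness.

## References

- Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85.
- Chen, X., Deng, X., and Teng, S.-H. (2009). Settling the complexity of computing two-player Nash equilibria. *J. ACM* 56.
- Daskalakis, C., Golowich, N., Haghtalab, N., and Shetty, A. (2023). Smooth Nash equilibria: algorithms and complexity. arXiv:2309.12226.
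- Etessami, K., and Yannakakis, M. (2010). On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.* 39.
- Foster, D., and Young, H. P. (2006). Regret testing: learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics* 1.
- Fudenberg, D., and Levine, D. (1993). Self-confirming equilibrium. *Econometrica* 61.
- Gilboa, I., and Zemel, E. (1989). Nash and correlated equilibria: some complexity considerations. *Games Econ. Behav.* 1.
- Gui, Y., and Taşkesen, B. (2025). Statistical equilibrium of optimistic beliefs. arXiv:2502.09569.
- Hart, S., and Mas-Colell, A. (2006). Stochastic uncoupled dynamics and Nash equilibrium. *Games Econ. Behav.* 57.
- Karandikar, R., Mookherjee, D., Ray, D., and Vega-Redondo, F. (1998). Evolving aspirations and cooperation. *J. Econ. Theory* 80.
- Kintali, S., Poplawski, L., Rajaraman, R., Sundaram, R., and Teng, S.-H. (2009). Reducibility among fractional stability problems. arXiv:0904.1435.
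- Lai, T. L., and Robbins, H. (1976). Maximally dependent random variables. *Proc. Natl. Acad. Sci.* 73.
- Mazumdar, E., Panaganti, K., and Shi, L. (2024). Tractable equilibrium computation in Markov games through risk aversion. arXiv:2406.14156.
- Natarajan, K., Song, M., and Teo, C.-P. (2009). Persistency model and its applications in choice modeling. *Management Science* 55.
- Osborne, M., and Rubinstein, A. (1998). Games with procedurally rational players. *Amer. Econ. Rev.* 88.
- Rüschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference* 139.
- Sandholm, W., Izquierdo, S., and Izquierdo, L. (2019). Best experienced payoff dynamics and cooperation in the centipede game. *Theoretical Economics* 14.
- Sethi, R. (2000). Stability of equilibria in games with procedurally rational players. *Games Econ. Behav.* 32.
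- Zhang, Y., and Mazumdar, E. (2026). Provably convergent actor-critic for MARL through risk-aversion. arXiv:2602.12386.

# Appendix

## A. Proofs of the results in Section 4

### A.1 Proof of Lemma 4.2

The left $(1-1/N)$-quantile of the average of the $N$ marginals is a threshold, and it lies in the support of that average.

Fix any threshold $y$. By definition, some $p\in\Delta_N$ satisfies (2). Pointwise,

$$\max_iY_i\le y+\sum_i(Y_i-y)_+,\tag{3}$$

and the expectation of the right side depends only on the marginals.

Take any $p\in\Delta_N$ satisfying (2). Split the law of $Y_i$ into an upper part of mass $p_i$ on $[y,\infty)$ and a lower part of mass $1-p_i$ on $(-\infty,y]$. Draw $I\sim p$. Draw $Y_I$ from its normalized upper part and every other $Y_i$ from its normalized lower part. This coupling has the right marginals, makes $I$ a maximizer, and gives equality in (3). So $p$ is an optimistic response.

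It follows that every optimal coupling gives equality in (3) almost surely. Equality forces $\max_iY_i\ge y$ and allows at most one coordinate above $y$. Any maximizing index $I$ therefore satisfies

$$\{Y_i>y\}\subseteq\{I=i\}\subseteq\{Y_i\ge y\}$$

almost surely. This gives (2). ∎

### A.2 Proof of Theorem 4.3

For each pair $(y_1,y_2)$ of possible payoff values, impose $p,q\in\Delta_N$ and (2) for both players. By (1), this defines a polytope.

At any point of the polytope, summing (2) shows that $y_1$ and $y_2$ are thresholds. The point is therefore an equilibrium. Conversely, Lemma 4.2 places every equilibrium in one of these polytopes. Existence follows from Lemma C.1 below.

All the listed tasks reduce to linear programs. For uniqueness, maximize and minimize each coordinate over the union. To avoid given actions, set their coordinates to zero. To use given actions, maximize each of their coordinates within one polytope and average the maximizers. ∎

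### A.3 Reduction to two scalars

The rank $Z$ is uniform under the average law (Rüschendorf, 2009). Hence

$$A(0)=J,\qquad A(1)=0,\qquad\sum_{i,k}A(s)_{ik}=N^2(1-s).\tag{4}$$

Each entry is nonincreasing in $s$, and therefore $N^2$-Lipschitz. In particular, $Z$ is atomless at every action profile.

For $s\in(0,1)$, let $y$ be the left $s$-quantile of $\bar F$. Then $Y>y$ implies $Z\ge s$, and $Y<y$ implies $Z\le s$. By Lemma 4.2, $A(s)q$ is an optimistic response to $q$ whenever its entries sum to one.

Starting from any $s$, move $s$ until that sum is one. All entries move in the same direction, so the vector moves by exactly $|\|A(s)q\|_1-1|$ in $\ell_1$. Consequently,

$$\operatorname{dist}_1\big(p,\mathcal R_1^{\rm opt}(q)\big)\le2\|p-A(s)q\|_1\qquad\text{for all }p,q\in\Delta_N,\ s\in[0,1].\tag{5}$$

The same statements hold for $B$.

For positive vectors, Hilbert's projective distance is

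$$h(x,x')=\log\max_i\frac{x_i}{x_i'}-\log\min_i\frac{x_i}{x_i'}.$$

It is a complete metric on the relative interior of the simplex. For pairs of strategies we take the larger of the two distances. Recall that $\theta=\varepsilon/8$ and $\delta=\theta/N$, with $\varepsilon<1$. We use three facts.

- **(H1)** A matrix with entries in $[\delta,1+\delta]$ contracts $h$ by a factor of at most $1/(1+2\delta)\le1-\delta$ (Birkhoff, 1957).
- **(H2)** If all entries of $x$ and $x'$ are at least $\delta$, then $h(x,x')\le2\|x-x'\|_\infty/\delta$.
- **(H3)** For positive probability vectors, $q\ge e^{-h(q,q')}q'$, so $\|q-q'\|_1\le2h(q,q')$. Hence $\|A(s)(q-q')\|_1\le Nh(q,q')$.

Put $A_\delta=A+\delta J$ and $B_\delta=B+\delta J$. By (H1), the map

$$(p,q)\mapsto\Big(\frac{A_\delta(s)q}{\|A_\delta(s)q\|_1},\ \frac{B_\delta(t)p}{\|B_\delta(t)p\|_1}\Big)$$

is a $(1-\delta)$-contraction. Let $(p_{st},q_{st})$ be its fixed point, and set

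$$a(s,t)=\|A_\delta(s)q_{st}\|_1,\qquad b(s,t)=\|B_\delta(t)p_{st}\|_1.$$

**Lemma A.1.**

1. The functions $a$ and $b$ are $\Lambda$-Lipschitz in the sup norm, where $\Lambda=3N^3/\delta^2$.
2. We have $a(0,t)=b(s,0)=N+\theta$ and $a(1,t)=b(s,1)=\theta$. Some $(s^*,t^*)$ satisfies $a=b=1$.
3. If $|a(s,t)-1|\le2\theta$ and $|b(s,t)-1|\le2\theta$, then every profile within $h$-distance $\theta/(8N)$ of $(p_{st},q_{st})$ is an $\varepsilon$-equilibrium.

*Proof.* (1) Change $s$ and $t$ by at most $\ell$. By (H1) and (H2), the distance $h_0$ between the two fixed points satisfies

$$h_0\le(1-\delta)h_0+2N^2\ell/\delta.$$

Thus $h_0\le2N^2\ell/\delta^2$. By (H3), $a$ and $b$ change by at most $N^3\ell+Nh_0\le\Lambda\ell$.

(2) The boundary values follow from (4). The Poincaré–Miranda theorem then gives a common zero of $a-1$ and $b-1$.

(3) For such a profile $(p,q)$,

$$\begin{aligned}\|p-A(s)q\|_1&\le\|p-p_{st}\|_1+|a-1|+N\delta+\|A(s)(q_{st}-q)\|_1\\&\le\frac{\theta}{4N}+2\theta+\theta+\frac\theta8\le4\theta.\end{aligned}$$

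Apply (5), and argue in the same way for player 2. ∎

### A.4 Proof of Theorem 4.4

The product $\rho=ab$ is the Perron root of $A_\delta(s)B_\delta(t)$, with eigenvector $p_{st}$. It is $\Lambda'$-Lipschitz for $\Lambda'=2(N+1)\Lambda$.

Let $t<t'$, and let $v\in\Delta_N$ be the left Perron vector at $(s,t')$. The entries of $v^\top A_\delta(s)$ are at least $\delta$, and those of $p_{st}$ are at least $\delta/(2N)$. By (4),

$$\big(\rho(s,t)-\rho(s,t')\big)\,v^\top p_{st}=v^\top A_\delta(s)\big(B(t)-B(t')\big)p_{st}\ge\delta^2(t'-t).$$

Since $0<v^\top p_{st}\le1$, the function $\rho(s,\cdot)$ decreases at rate at least $\delta^2$.

Let $t(s)$ minimize $|\rho(s,t)-1|$ over $t\in[0,1]$. If $t(s)<t(s')$, then $\rho(s,t(s))\le1\le\rho(s',t(s'))$. Hence

$$\delta^2\big(t(s')-t(s)\big)\le\rho(s',t(s'))-\rho(s,t(s'))\le\Lambda'|s-s'|.$$

So $\varphi(s)=a(s,t(s))-1$ has Lipschitz constant $\operatorname{poly}(N/\varepsilon)$, and $\varphi(0)>0>\varphi(1)$.

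Bisection in $s$, with an inner bisection for $t(s)$, finds $s$ with $|\varphi(s)|\le\theta/2$. At this point $\rho(s,t(s))=1$. Otherwise we would have either $t(s)=0$ and $a(N+\theta)<1$, or $t(s)=1$ and $a\theta>1$, and both are impossible. Thus $b=1/a$ is within $\theta$ of $1$, and Lemma A.1(3) applies.

Each bisection takes $O(\log(N/\varepsilon))$ steps. By the bounds above, evaluations to accuracy $(\varepsilon/N)^{O(1)}$ suffice. By (H1), the Perron vector is obtained to this accuracy by squaring $A_\delta B_\delta$ a total of $O(\log(N/\varepsilon))$ times. All entries are positive, so each squaring at most doubles the error in their logarithms, apart from rounding. Floating-point numbers with $O(\log(N/\varepsilon))$ bits therefore suffice. ∎

## B. Proof of Theorem 5.1

Set

$$d_m=\frac{\theta}{8Nm^2},\qquad r_m=\frac{\delta^2d_m}{4},$$

$$H_m=1+\Big\lceil\frac1\delta\log\frac{4\log(2/\delta)}{d_m}\Big\rceil,\qquad n_m=\Big\lceil\frac{2N^2}{r_m^2\delta^2}\log\frac{16NH_mm^2}{\eta}\Big\rceil.$$

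Let $s$ and $t$ denote the ranks of the current aspirations. Rank is monotone in the lexicographic order and atomless. So, almost surely, beating an aspiration is the same as exceeding its rank.

Every strategy used has entries at least $\delta/(2N)$, and the ratio of any two entries is at most $2/\delta$.

**Step 1: estimation.** Conditional on the past, the rounds of a block are independent and identically distributed. For player 1, $c_i/n_m$ has mean $p_i(A(s)q)_i$. By Hoeffding's inequality, $|\hat x_i-(A(s)q)_i|>r_m$ has probability at most

$$2\exp\Big(-\frac{n_mr_m^2\delta^2}{2N^2}\Big).$$

The same holds for player 2. Epoch $m$ contains $2NH_m$ estimates, so one of them fails with probability at most $\eta/(4m^2)$. The event $\mathcal E$ that no estimate ever fails therefore has probability at least $1-\eta/2$.

**Step 2: contraction.** On $\mathcal E$, let $h_k$ be the distance to $(p_{st},q_{st})$ after $k$ updates in epoch $m$. By (H1) and (H2),

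$$h_0\le2\log(2/\delta),\qquad h_{k+1}\le(1-\delta)h_k+\delta d_m/2.\tag{6}$$

Thus $h_k\le d_m$ for $k\ge H_m-1$. By (H3), player 1's test statistic satisfies

$$|\sigma-a(s,t)|\le Nr_m+Nd_m\le\frac{\theta}{4m^2}.$$

This has three consequences, which hold for player 2 with $b$ in place of $a$.

- If $|a(s,t)-1|\le\theta/2$, she passes.
- If she passes, then $|a(s,t)-1|\le2\theta$.
- If she passes epoch $m$ and neither aspiration changes, she passes epoch $m+1$. This is because $1/m-1/(m+1)\ge1/(2m^2)$.

Say that play *locks* at epoch $m$ if both players pass it and both keep their aspirations. On $\mathcal E$, they then pass every later epoch and never revise again. By (6), the distance to $(p_{st},q_{st})$ stays at most $d_m$. By Lemma A.1(3), every later profile is an $\varepsilon$-equilibrium.

**Step 3: revision probabilities.** Put $\ell=\theta/(2\Lambda)$ and $\beta=\delta^2\ell/4$. Every action profile has probability at least $\delta^2/(4N^2)$. By (4), the rank of a realized payoff therefore has density at least $\delta^2/4$. It lands within $\ell$ of any given point of $[0,1]$ with probability at least $\beta$.

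Suppose that, after the tests, we prescribe for each player either keeping her aspiration or, if she is allowed to revise, moving within $\ell$ of a given rank. The two extra rounds are independent. Player 1 can select the first and player 2 the second. So the prescription is followed with conditional probability at least $\beta^2/9$. This bound does not use $\mathcal E$.

**Step 4: locking within three epochs.** For epochs $m,m+1,m+2$, make the following prescriptions.

- If someone fails epoch $m$, pick one such player, say player 2. Player 1 keeps $s$. Player 2 moves within $\ell$ of the smallest root of $b(s,\cdot)=1$, which exists by Lemma A.1(2).
- If the other player then fails epoch $m+1$, both are allowed to revise. They move within $\ell$ of $(s^*,t^*)$.
- At all other revisions in these three epochs, both keep their aspirations.

Suppose $\mathcal E$ holds and the prescriptions are followed. If both pass epoch $m$, play locks. Otherwise the player who moved passes epoch $m+1$, since $\Lambda\ell=\theta/2$. If the other player also passes, play locks. If not, both move near $(s^*,t^*)$, both pass epoch $m+2$, and play locks.

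Conditional on any history, all three prescriptions are followed with probability at least $(\beta^2/9)^3$. Let $W=\lceil(9/\beta^2)^3\log(2/\eta)\rceil$. With probability at least $1-\eta/2$, they are followed in one of the first $W$ disjoint triples of epochs.

A union bound with Step 1 proves the theorem for

$$T_0=\sum_{m\le3W}(H_mn_m+2)=\operatorname{poly}(N,1/\varepsilon,\log(2/\eta)).\qquad∎$$

## C. Proofs of the results in Section 6

### C.1 Membership in PPAD

**Lemma C.1.** For any attitudes, a finitely supported game has an equilibrium, and finding an $\varepsilon$-equilibrium is in PPAD.

*Proof.* List a player's pairs (action, payoff value) by decreasing value, breaking ties by action index. For the $r$th pair $(i,y)$, put $x_r=\mathbb P(Y_i=y)$. Let $X_{k,r}$ be the total probability of the earlier pairs belonging to action $k$. Assign to this pair the weights

$$\min\Big\{x_r,\Big(1-\sum_kX_{k,r}\Big)_+\Big\},\qquad x_r\prod_{k\ne i}(1-X_{k,r}),\qquad\Big(X_{i,r}+x_r-\max_kX_{k,r}\Big)_+.\tag{7}$$

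Sum each kind of weight over the pairs of each action. The first kind gives an optimistic response by Lemma 4.2. The other two give the winning probabilities under $\mu^{\rm ind}$ and $\mu^{\rm co}$, with ties broken by index.

Mixing these according to the attitudes gives a self-map of $(\Delta_N)^M$. It is computable in polynomial time and has a polynomial Lipschitz constant. It has a fixed point by Brouwer's theorem. Finding a point that such a map moves by at most $\varepsilon$ is in PPAD (Etessami and Yannakakis, 2010). ∎

### C.2 A hard complementarity problem

Let $C\in\{0,\dots,R\}^{n\times n}$, with $R\ge1$ given in unary. Put

$$Q=(2n+1)R,\qquad D=C+QJ,\qquad\zeta=\frac1{12nQ^2}.$$

The entries of $D$ lie in $[Q,2Q]$.

**Lemma C.2.** It is PPAD-hard to find $z\ge0$ such that, for some $\lambda>0$,

$$\big|\min\{z_v,(Dz)_v-\lambda\}\big|\le\zeta\lambda\qquad\text{for all }v\in[n].\tag{8}$$

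*Proof.* Condition (8) gives $(Dz)_v\ge(1-\zeta)\lambda$ for all $v$. Hence $\|z\|_1\ge\lambda/(4Q)$. Let $x=z/\|z\|_1$.

If $z_v>\zeta\lambda$, then $(Dz)_v\le(1+\zeta)\lambda$, so $(Cx)_v\le\min_k(Cx)_k+8\zeta Q$. The remaining coordinates of $x$ have total mass at most $4n\zeta Q$. Therefore

$$x^\top Cx-\min_k(Cx)_k\le8\zeta Q+4n\zeta Q^2\le1.$$

It is PPAD-hard to find a $1/n_0$-approximate Nash equilibrium of an $n_0\times n_0$ game $(U_1,U_2)$ with payoffs in $[0,1]$ (Chen et al., 2009). We use the standard symmetrization

$$\Gamma=\begin{pmatrix}0&J+U_1\\J+U_2^\top&0\end{pmatrix}.$$

Take $R=40n_0$, and let $C$ be $R(J-\Gamma/2)$ rounded to nearest integers. Then $x$ has regret at most $4/R$ against itself in $\Gamma$.

Let $\omega$ be the mass of either half of $x$. The regret is at least $(1-\omega)-4\omega(1-\omega)$, which forces $\omega\ge1/8$. Hence $\omega(1-\omega)>1/10$.

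Normalize the two halves. The regret in $\Gamma$ is at least $\omega(1-\omega)$ times either player's regret in $(U_1,U_2)$. Each of these regrets is therefore at most $40/R=1/n_0$. ∎

### C.3 Ladders and relays

A *ladder* is a list of actions, called rungs, together with a default action that always pays $0$. A rung either *fires* and pays its prize, or pays $-1$. The prizes are positive integers that strictly decrease down the list.

The firing probability $x_r$ of rung $r$ can be any $[0,1]$-valued function with rational coefficients that is affine in each opponent's strategy separately. Its values at pure profiles specify the payoff laws.

In a ladder the maximal payoff is never tied. By Lemma 4.2 and (7), the optimistic, independent and comonotone responses are unique. They give rung $r$ the respective probabilities

$$\min\Big\{x_r,\Big(1-\sum_{r'<r}x_{r'}\Big)_+\Big\},\qquad x_r\prod_{r'<r}(1-x_{r'}),\qquad\Big(x_r-\max_{r'<r}x_{r'}\Big)_+.\tag{9}$$

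An empty maximum is zero. A *blocker* is a rung that fires with constant probability $1/2$. Two blockers at the top absorb the entire optimistic response. We use them to isolate the other parts of an attitude.

**Attitudes with $w^{\rm c}=0<w^{\rm i}$.** If $w^{\rm o}>0$, begin with two blockers and put $\kappa=w^{\rm i}/4$. Otherwise use no blockers and put $\kappa=1$. Each remaining rung has response probability

$$\kappa\,x_r\prod_{r'<r}(1-x_{r'}),\tag{10}$$

where the product omits the blockers.

**Attitudes with $w^{\rm c}>0$.** Begin with $\lceil\log_2(1/\varepsilon)\rceil\ge2$ blockers. The later rungs then receive no optimistic mass and at most $\varepsilon$ independent mass.

Let $f_1,g_1,\dots,f_m,g_m$ be affine functions with values in $[0,1/4]$, and put $\tau_r=1/2+(r-1)/(4m)$. For each $r$ in order, append a rung that fires with probability $\tau_r+g_r$, followed by an *output* rung that fires with probability $\tau_r+f_r$.

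By (9), in any $\varepsilon$-equilibrium the probability $o_r$ of output $r$ satisfies

$$o_r\le w^{\rm c}(f_r-g_r)_++2\varepsilon.\tag{11}$$

If all the $f_r$ and $g_r$ are at most $1/(4m)$ at that profile, then each rung preceding pair $r$ fires with probability at most $\tau_r$. In that case,

$$o_r\ge w^{\rm c}(f_r-g_r)_+-\varepsilon.\tag{12}$$

**Lemma C.3 (Relay).** For every attitude there is a rational constant $c\in(0,1]$ with the following property. Let $S_1,\dots,S_m$ be sets of actions of player 1, whose strategy is $p$, and put $X=\sum_rp(S_r)$. Another player with this attitude can be given a ladder with $m$ outputs whose probabilities, in any $\varepsilon$-equilibrium, satisfy

$$o_r\le c\,p(S_r)+2\varepsilon,$$

$$o_r\ge c\,p(S_r)(1-X)-\varepsilon\quad\text{whenever }X\le1/m.$$

*Proof.* If $w^{\rm o}=1$, take $x_r=p(S_r)$ and $c=1$ in (9). If $w^{\rm c}=0<w^{\rm i}$, take $x_r=p(S_r)$ and $c=\kappa$ in (10). If $w^{\rm c}>0$, take $f_r=p(S_r)/4$, $g_r=0$ and $c=w^{\rm c}/4$ in (11) and (12). ∎

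### C.4 Proof of Theorem 6.1

Part 1 is Theorem 4.3, and membership in PPAD is Lemma C.1. For hardness, we construct games in which every $\varepsilon$-equilibrium yields a solution of (8).

Unused players have constant payoffs and affect nobody. Action sets are padded to equal size with actions that always pay $-1$, which receive probability zero in every response.

The notation $O^*$ hides factors polynomial in $n$ and $R$. These factors may depend on the attitudes, but not on the parameters $\lambda$ and $L$ below. We take $1/\lambda$, or $L$, to be a sufficiently large polynomial in $n$ and $R$. Each construction then has polynomial size and inverse-polynomial $\varepsilon$.

If some player is not fully optimistic, call her player 1. Let $c$ be the relay constant of player 2.

**Case 1: player 1 has $w^{\rm c}>0$.** Put

$$\varepsilon=\lambda^2,\qquad K=\Big\lceil\frac{8Q}{cw^{\rm c}}\Big\rceil,\qquad\chi=\frac1{Kcw^{\rm c}}\le\frac1{8Q}.$$

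Player 2 is a relay with output probabilities $z_1,\dots,z_n$. For each $v$, player 1 has a set $S_v$ of $K$ outputs, each with

$$f=\chi(z_v+\lambda),\qquad g=\chi(Dz)_v.$$

These functions take values in $[0,1/4]$. Player 2's output $v$ relays $S_v$.

Since $(Dz)_v\ge z_v$, we have $(f-g)_+\le\chi\lambda$. By (11) and the upper bound in Lemma C.3, both $p(S_v)$ and $z_v$ are $O^*(\lambda)$. For small $\lambda$, the conditions for both lower bounds therefore hold. Hence

$$z_v=\big(z_v+\lambda-(Dz)_v\big)_++O^*(\lambda^2).$$

Equivalently, $\min\{z_v,(Dz)_v-\lambda\}=O^*(\lambda^2)$. This implies (8).

**Case 2: player 1 has $w^{\rm c}=0<w^{\rm i}$.** By (10), a rung suppresses every rung below it. A single pass through a ladder thus realizes only matrices whose rows increase down the list. We make two passes, in opposite orders, so that the imposed increase cancels.

Write $\bar v=2n+1-v$ for $v\in[n]$, and define

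$$W_{0k}=0,\qquad W_{vk}=C_{vk}+vR,\qquad W_{\bar vk}=\bar vR.$$

Then $W_{\ell k}$ is nondecreasing in $\ell\in\{0,\dots,2n\}$, and $W_{vk}+W_{\bar vk}=D_{vk}$.

Let $L$ be a large integer, and put

$$\varepsilon=L^{-3},\qquad K=\lceil3/(\kappa c)\rceil,\qquad\alpha=K\kappa c\ge3.$$

Player 2 is a relay with $2n$ output probabilities, denoted $z_v$ and $z_v'$. After any blockers, player 1 has a *source* rung that fires with probability $L^{-2}$. It is followed by levels $\ell=1,\dots,2n$. Level $\ell$ consists of the following rungs, in order:

- for each $k\in[n]$, exactly $L(W_{\ell k}-W_{\ell-1,k})$ rungs that fire with probability $z_k$;
- $K$ *carrier* rungs, which fire with probability $z_v$ if $\ell=v$, and with probability $z_v'$ if $\ell=\bar v$.

Output $z_v'$ relays the carriers of level $v$. Output $z_v$ relays the carriers of level $\bar v$ together with the source.

We first bound these probabilities. Since $W_{vv}\ge1$, a carrier of level $v$ is played with probability at most

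$$z_v(1-z_v)^L+\varepsilon\le1/L+\varepsilon.$$

The relay upper bound gives $z_v'=O(1/L)$. The carriers of level $\bar v$ then have probability $O(1/L)$, and so $z_v=O(1/L)$. In particular, $X=O^*(1/L)$ and the relay lower bound applies.

These bounds also give

$$\prod_k(1-z_k)^{LW_{\ell k}}=e^{-L(Wz)_\ell}\big(1+O^*(1/L)\big).$$

The source and carriers contribute a further factor $1+O^*(1/L)$ to the product in (10). Therefore

$$\begin{aligned}z_v'&=\alpha z_ve^{-L(Wz)_v}\big(1+O^*(1/L)\big)+O(\varepsilon),\\ z_v&=\big(\alpha z_v'e^{-L(Wz)_{\bar v}}+\kappa cL^{-2}\big)\big(1+O^*(1/L)\big)+O(\varepsilon).\end{aligned}$$

Substitute the first line into the second. For large $L$, we obtain

$$0<z_v(1-G_v)\le2L^{-2},\qquad\text{where } G_v=\alpha^2e^{-L(Dz)_v}\big(1+O^*(1/L)\big).$$

Set $\lambda=2(\log\alpha)/L\ge2/L$. Then

$$(Dz)_v-\lambda=-\frac{\log G_v}{L}+O^*(L^{-2}).$$

Since $G_v<1$, this is at least $-O^*(L^{-2})$. If $z_v>L^{-3/2}$, then $1-G_v\le2L^{-1/2}$, so it is also at most $O^*(L^{-3/2})$. The left side of (8) is thus $O^*(L^{-3/2})$ for every $v$, and (8) follows.

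**Case 3: $M\ge3$ and all players are fully optimistic.** Put $\varepsilon=\lambda^4$. Players 2 and 3 both relay disjoint sets $S_1,\dots,S_n$, with output probabilities $z$ and $z'$. Since $\sum_vp(S_v)\le1$, formula (9) shows that $z_v$ and $z_v'$ are within $\varepsilon$ of $p(S_v)$.

The set $S_v$ consists of two rungs of player 1, each firing with probability

$$x_v=z_v\Big(\frac12+\frac{\lambda-(Dz')_v}{4Q}\Big)+\lambda^3.$$

This is affine in each opponent's strategy and lies in $[0,1]$ for $\lambda\le1/2$.

By (9), $p(S_v)\le2x_v+\varepsilon$. Rearranging gives

$$z_v\big((Dz)_v-\lambda\big)\le4Q\lambda^3+O^*(\lambda^4).$$

As $(Dz)_v\ge z_v$, this forces $z_v\le2\lambda$ for small $\lambda$. Then $\sum_v2x_v\le1$, so (9) gives $|p(S_v)-2x_v|\le\varepsilon$. Hence

$$z_v\big((Dz)_v-\lambda\big)=4Q\lambda^3+O^*(\lambda^4)>0.$$

Both factors are positive, and the smaller is $O^*(\lambda^{3/2})$. This implies (8). ∎

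### C.5 Proof of Theorem 6.2

The $S(1)$ response is $N$-Lipschitz in $\ell_1$, because it is determined by $N$ independent draws from the opponent's strategy. It can be computed in polynomial time by conditioning on an action's payoff and using dynamic programming over the number of ties. Membership in PPAD follows as in Lemma C.1.

For hardness, use Case 2 with $w^{\rm i}=1$ for both players. There are no blockers. Every rung except the source fires exactly when the opponent's action lies in a given set, so its payoff is deterministic.

To make the source deterministic, give player 2 exactly $L^2$ identical default actions, and let the source fire when he plays the first of them. Under uniform tie-breaking, each default has response probability

$$L^{-2}\prod_r\big(1-p(S_r)\big).$$

The source therefore fires with probability at most $L^{-2}+\varepsilon$. The preliminary bounds in Case 2 still hold, and they give $X=O^*(1/L)$. It follows that the source fires with probability $L^{-2}(1+O^*(1/L))$. The rest of Case 2 applies unchanged. ∎

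## D. Proof of Proposition 7.1

Let $S_j(y)_{ik}$ be the probability that player $j$'s payoff exceeds $y$ when she plays $i$ against $k$. These matrices are positive and continuous, and every entry is strictly decreasing in $y$.

By Lemma 4.2, an equilibrium with thresholds $(y_1,y_2)$ satisfies $p=S_1(y_1)q$ and $q=S_2(y_2)p$. By the Perron–Frobenius theorem, $S_1(y_1)S_2(y_2)$ has Perron root $1$, and $p$ is its unique normalized Perron vector. The thresholds therefore determine the equilibrium.

The Perron root is strictly decreasing in each threshold. Two distinct threshold pairs with root $1$ must thus be ordered oppositely in their two coordinates. This proves part 1.

In a symmetric game, $S_1=S_2=S$. The profile $(p,p)$ is an equilibrium exactly when $p=S(y)p$ for some $y$. As $y$ runs over $\mathbb R$, the Perron root of $S(y)$ decreases continuously and strictly from $N$ to $0$. It equals $1$ at exactly one point, and the Perron vector there is the unique symmetric equilibrium. ∎
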